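# Conjunctive Graph Dependencies Expressible by PG-Keys: Unions of Retracts and Linear Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which conjunctive graph dependencies can be expressed by PG-Keys, the constraint language proposed for the GQL standard. Let Σ be a finite set of Graph Generating Dependencies over conjunctive queries with equality. We prove that, on finite property graphs, Σ is equivalent to finitely many PG-Keys over *some* monotone query language if and only if every union of retracts of a model of Σ is again a model. Here keys range over vertices or edges, and monotone languages include regular path queries, inequalities, trail semantics and Datalog. When Σ is weakly acyclic, we obtain a dichotomy. Either Σ can be translated into PG-Keys over conjunctive queries with equality, and the witnesses required by $N$ objects always fit in $O(N)$ objects. Or no monotone language suffices, and for some $\varepsilon>0$ and infinitely many $N$, witnesses can require $N^{1+\varepsilon}$ objects. Deciding which case holds is 2ExpTime-complete. Without weak acyclicity, expressibility is undecidable, and richer query languages express strictly more such sets Σ.

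## 1 Introduction

A constraint language for a database standard must leave some constraints out, and its designers need to know which. For property graphs, the leading proposal is PG-Keys [1], the constraint part of PG-Schema [2]. A PG-Key selects objects with one query, computes key values for each of them with another, and asserts that these values are MANDATORY, SINGLETON or EXCLUSIVE. The two queries communicate through a single variable. The language they are written in is left open.

Dumbrava, Francis, Marsault and Sailly [9] compared PG-Keys with Graph Functional Dependencies (GFD) [11] and Graph Generating Dependencies (GGD) [15]. For conjunctive queries and conjunctive regular path queries, they obtained GFD ⊊ PG-Keys ⊊ GGD. They also asked how a different query language would change the comparison.

These inclusions do not say *which* GGDs are PG-Keys, and counting shared variables does not tell us. Consider the rule that the creator of a message is a member of any forum containing it. This rule shares two variables, and we will see that PG-Keys cannot express it. Yet it becomes expressible in the presence of a second constraint, that messages have at most one creator. Expressibility thus depends on how existential requirements interact with uniqueness requirements.

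**Contributions.** We answer the question for finite sets Σ of GGDs over conjunctive queries with equality, written CQ[=]. Graphs are finite, and the variable of a PG-Key ranges over vertices or edges. We call PG-Keys *plain* if their queries are in CQ[=], and *monotone* if their queries are preserved under embeddings.

1. *An exact characterization.* Σ is equivalent to finitely many monotone PG-Keys if and only if its models are closed under unions of retracts (Theorem 15). No bound on the complexity of the queries is assumed.

2. *A dichotomy.* The *evidence* for a subgraph of a model is a larger subgraph containing the witnesses that it requires. For weakly acyclic Σ, plain and monotone PG-Keys express the same sets, namely those with evidence of linear size. All other weakly acyclic sets need polynomially more (Theorem 21).

3. *An algorithm.* For weakly acyclic Σ, expressibility is 2ExpTime-complete, and a translation can be computed whenever one exists (Theorem 21).

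4. *Limits.* For arbitrary Σ, expressibility is undecidable, and plain PG-Keys express fewer sets than monotone ones (Theorem 23).

| Implication | Holds for | Reference |
|---|---|---|
| monotone PG-Keys ⇔ closed under unions of retracts | all Σ | Propositions 9, 11 |
| closed ⇒ plain PG-Keys with hidden properties ⇒ linear evidence | all Σ | Proposition 14 |
| evidence $N^{1+o(1)}$ ⇒ plain PG-Keys | weakly acyclic Σ | Proposition 19 |
| closed ⇒ plain PG-Keys | weakly acyclic Σ, but not all Σ | Propositions 18, 22 |

Two points deserve emphasis. First, PG-Keys with inequalities are not themselves preserved under unions of retracts. The characterization says that whatever they gain from this is useless for expressing conjunctive dependencies. Second, the dichotomy gives the single shared variable a quantitative meaning: among weakly acyclic sets, it separates linear growth from superlinear growth exactly.

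**Outline.** Section 2 fixes the framework. Section 3 proves the characterization. Section 4 treats weakly acyclic sets, and Section 5 shows what fails beyond them. Section 6 covers related work and Section 7 lists open problems.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for encoding size. Maps are composed from right to left.

### 2.1 Data Model

A *graph* is a finite property graph, as in [9]. Its *objects* are its vertices and edges, and $|G|$ is their number. Each edge has a tail and a head. Each object $o$ has finitely many labels and finitely many properties $o.a$, where $a$ is a key and $o.a$ is a value.

We fix a finite set $C$ of values, called *constants*, containing all values mentioned by the constraints under discussion. The *elements* of a graph are its objects, the values occurring in it, and the constants. A subgraph may omit objects, labels and properties. It is *induced* if its objects keep all their labels and properties.

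**Definition 1 (Homomorphism, Retract).** A *homomorphism* $h:G\to H$ maps vertices to vertices, edges to edges and values to values. It fixes the constants, preserves tails, heads and labels, and satisfies $h(o).a=h(o.a)$ whenever $o.a$ is defined. It is an *embedding* if it is injective on elements. Its *image* $h(G)$ is the subgraph formed by the images of the objects, labels and properties of $G$.

A *retraction* of $H$ is a homomorphism $r:H\to H$ with $rr=r$. Its image is a *retract* of $H$.

Retracts are induced subgraphs, and so are their unions. If $e:K\to H$ and $d:H\to K$ satisfy $de=\mathrm{id}$, then $e(K)$ is a retract of $H$ isomorphic to $K$.

We use two standard constructions. The *product* of a nonempty finite family $(H_p)_{p\in P}$ has tuples of vertices as vertices and tuples of edges as edges. A tuple has a label or key when all its entries do, and its values are tuples of values. The tuple $(c,\dots,c)$ stands for the constant $c$, and other tuples stand for distinct non-constant values. We write $\pi_p$ for the projections and $H^P$ for a power. A homomorphism into a product is specified by its compositions with the projections.

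To *glue* graphs along given pairs of vertices or pairs of edges, take their disjoint union, sharing only the constants, and identify each pair. Then identify the corresponding endpoints of identified edges, and the values that identified objects have for the same key. Gluing fails if two distinct constants are identified. Otherwise, homomorphisms out of the result correspond to families of homomorphisms that agree on the given pairs. Gluing succeeds whenever such a family exists.

### 2.2 Constraint Languages

A satisfiable query in CQ[=] has a canonical graph, and its matches are the homomorphisms out of that graph. GGDs over CQ[=] therefore take the following form.

**Definition 2 (GGD).** A *GGD* is a triple $\sigma=(S,T,t)$. The *source* $S$ is a nonempty graph, the *target* $T$ is a graph, and $t$ maps a set $X$ of *shared* objects of $S$ to objects of $T$ of the same kind. Objects of $T$ outside $t(X)$ are *new*.

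A *match* in $G$ is a homomorphism $\mu:S\to G$. A *witness* for $\mu$ is a homomorphism $\omega:T\to G$ with $\omega t(x)=\mu(x)$ for all $x\in X$. The graph $G$ *satisfies* $\sigma$ if every match has a witness. We also allow the unsatisfiable target, written $S\Rightarrow\bot$.

From now on, Σ is a finite set of such GGDs, and a *model* is a graph satisfying Σ. Products of models are models, since witnesses can be chosen in each coordinate. Retracts of models are models, since the retraction can be applied to a witness.

A *1GGD* shares one object. A *GFD* only requires its matches to satisfy predicates $x=y$, $x.a=y.b$ or $x.a=c$. We use one result of [9, Section 4.1]: over CQ[=], finite sets of PG-Keys and finite sets of 1GGDs and GFDs can be translated into each other. The translations given there take polynomial time. We refer to both kinds of sets as *plain PG-Keys*.

**Remark 3.** Each variable of a conjunctive pattern requires a finite, possibly empty, set of labels. The label disjunctions of [9] can be expanded away in sources, and we exclude them in targets. Shared variables denote objects, as in [1], and never longer paths. This matters: sharing a two-edge path would express the rule from the introduction.

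**Lemma 4.** *A GGD without new objects is equivalent to finitely many plain PG-Keys.*

*Proof.* The only possible witness for $\mu$ is $t(x)\mapsto\mu(x)$. It is a well-defined homomorphism exactly when finitely many conditions on $\mu$ hold. Each condition is either an equality predicate on $S$, which gives a GFD, or the presence of a label on one object, which gives a 1GGD. The constraint $S\Rightarrow\bot$ is a GFD with contradictory predicates. ∎

### 2.3 Query Languages

**Definition 5 (Monotone PG-Key).** A *monotone query* $Q$ assigns to each graph $G$ a set $Q(G)$ of its objects, such that every embedding $G\to H$ maps $Q(G)$ into $Q(H)$. A *monotone PG-Key* is an inclusion $Q\subseteq Q'$ between monotone queries. It holds in $G$ if $Q(G)\subseteq Q'(G)$.

Such an inclusion is a MANDATORY key. Conversely, every PG-Key whose two queries are preserved under embeddings has this form. For MANDATORY, $Q$ is the scope and $Q'$ returns the objects having a key value. For SINGLETON and EXCLUSIVE, violations are preserved under embeddings. We then let $Q'$ be empty, and let $Q$ return all objects if there is a violation and none otherwise.

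The definition covers conjunctive two-way regular path queries with inequalities, under walk, trail or simple path semantics. It also covers Datalog with inequalities, and constraints of the form "at least $k$" or "at most $k$". It does not cover negation, shortest paths, or order comparisons between values.

## 3 Monotone Query Languages

This section characterizes the sets Σ that monotone PG-Keys can express. The results are collected in Theorem 15.

**Definition 6.** Σ is *closed under unions of retracts*, or simply *closed*, if every union of retracts of one model is a model.

Enlarging $C$ does not affect closure, because the additional constants can be renamed to fresh values in any given model. We may thus assume that $C$ contains the constants of any finite set of keys that we compare with Σ.

**Example 7.** Let $\varphi_0$ be the rule
$$f\xrightarrow{\texttt{containerOf}}m\xrightarrow{\texttt{hasCreator}}p\ \Rightarrow\ f\xrightarrow{\texttt{hasMember}}p .$$
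Consider the model with forums $f_1,f_2$, one message $m$, persons $p_1,p_2$, and all eight edges of these three forms. For $i=1,2$, the triangle on $f_i,m,p_i$ is a retract. The union of the two triangles contains the path from $f_1$ to $p_2$ but no membership edge between them. So $\{\varphi_0\}$ is not closed.

Now add the key stating that messages have at most one creator. Then $\varphi_0$ can be replaced by a 1GGD sharing the `containerOf` edge: if the message has a creator, then some creator of it is a member of the forum.

### 3.1 From PG-Keys to Closure

A monotone query can count, so it may distinguish a graph from its powers. Within the powers of a fixed graph, however, it only counts up to a threshold. For an object $u$ of $H^P$, let $\#u$ be the vector recording how often each object of $H$ occurs in $u$.

**Lemma 8.** *For every graph $H$ and finite set of monotone queries, there is $\theta\ge1$ with the following property. If objects $u$ of $H^P$ and $v$ of $H^J$ satisfy $\min(\#u,\theta)=\min(\#v,\theta)$ entrywise, then $u\in Q(H^P)\Leftrightarrow v\in Q(H^J)$ for each of these queries $Q$.*

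*Proof.* Suppose that $\#u\le\#v$ and that the two vectors have the same support. Then $v=u\circ s$ for some surjection $s:J\to P$. The map $w\mapsto w\circ s$ embeds $H^P$ into $H^J$ and sends $u$ to $v$.

Hence membership in $Q$ depends only on the vector, and for each support the accepted vectors form an upward closed set. By Dickson's lemma [8], each of these finitely many sets has finitely many minimal vectors. Take $\theta$ at least as large as all their entries. ∎

**Proposition 9.** *If Σ is equivalent to a finite set Ψ of monotone PG-Keys, then Σ is closed.*

*Proof.* Let $F$ be a union of retracts of a model $H$. The empty graph is a model, so assume that $F$ has objects $x_1,\dots,x_k$ with $k\geq1$. For each $i$, choose a retraction $r_i$ of $H$ that fixes $x_i$ and has its image in $F$. Let $\theta$ be given by Lemma 8 for $H$ and the queries of Ψ.

We construct a graph $G$ that retracts onto $F$. We then place each object of $G$ between two powers of $H$ in which Ψ treats it alike.

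**Construction of $G$.** Let $M$ be the set of homomorphisms $F\to H$. Put $P=M\times[\theta|H|]$, and write $\mu_p$ for the first component of $p\in P$. Let $K=H^P$, and define $\gamma:F\to K$ by $\pi_p\gamma=\mu_p$.

Let $I$ be the finite set of all tuples
$$c=(\mu;g_1,\dots,g_k),\qquad \mu\in M,\quad g_i:K\to H,\quad g_i\gamma(x_i)=\mu(x_i)\ \text{ for all } i.$$
Define $e_i:K\to H^I$ and $\Gamma:F\to H^I$ by $\pi_ce_i=g_i$ and $\pi_c\Gamma=\mu$.

For each $p\in P$, the tuple $\delta_p=(\mu_p;\pi_p,\dots,\pi_p)$ belongs to $I$. Reading the coordinates $\delta_p$ gives a common left inverse $H^I\to K$ of all the $e_i$. So each $e_i$ is an embedding onto a retract, and
$$G=e_1(K)\cup\dots\cup e_k(K)$$
is an induced subgraph of $H^I$.

**Proof that $G$ retracts onto $F$.** Since $\Gamma(x_i)=e_i\gamma(x_i)$, the homomorphism $\Gamma$ maps $F$ into $G$. Choose $p$ such that $\mu_p$ is the inclusion of $F$ in $H$. Then $c=(\mu_p;r_1\pi_p,\dots,r_k\pi_p)$ belongs to $I$. The projection $\pi_c$ maps $G$ into $F$, and $\pi_c\Gamma$ is the identity. Thus $F$ is isomorphic to a retract of $G$, and it suffices to prove that $G$ satisfies Ψ.

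**An embedding adapted to one object.** Fix an object $a=e_i(b)$ of $G$. Call $p\in P$ *frequent* if $\pi_p(b)$ occurs at least $\theta$ times in $b$. Fewer than $\theta|H|$ indices are not frequent. For each $\mu\in M$ we can therefore choose a frequent $p$ with $\mu_p=\mu$. We write $q_\mu$ for the projection $\pi_p$, so that $q_\mu\gamma=\mu$.

Let $I'\subseteq I$ consist of the tuples in which $g_i$ is one of the maps $q_{\mu'}$ with $\mu'\in M$. Let $J$ be the disjoint union of $P$ and $I'$. Define $f:G\to H^J$ by reading coordinate $\delta_p$ for $p\in P$, and coordinate $c$ for $c\in I'$. The tuple $f(a)$ consists of $b$ together with further copies of objects that already occur at least $\theta$ times in $b$. Hence
$$\min(\#f(a),\theta)=\min(\#b,\theta).\tag{1}$$

We claim that $f$ is an embedding. Suppose that $fe_j(u)=fe_l(u')$ for elements $u,u'$ of $K$. The coordinates in $P$ give $u=u'$, which settles the case $j=l$. Otherwise we may assume by symmetry that $l\ne i$. The coordinates in $I'$ give
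$$g_j(u)=g_l(u)\quad\text{for all }(\mu;g_1,\dots,g_k)\in I'.\tag{2}$$
Write $\langle\mu,m,g\rangle$ for the tuple with first component $\mu$, with $g_m=g$, and with all other entries equal to $q_\mu$. We apply (2) in two ways.

- For any $g:K\to H$, the tuple $\langle g\gamma,l,g\rangle$ is in $I'$, because $l\neq i$. Hence $g(u)=q_{g\gamma}(u)$.
- If $m\in\{j,l\}$ and $\mu(x_m)=\mu'(x_m)$, then $\langle\mu,m,q_{\mu'}\rangle$ is in $I'$. Hence $q_\mu(u)=q_{\mu'}(u)$.

For an arbitrary tuple $(\mu;g_1,\dots,g_k)\in I$, these two facts yield
$$g_j(u)=q_{g_j\gamma}(u)=q_\mu(u)=q_{g_l\gamma}(u)=g_l(u).$$
So $e_j(u)=e_l(u)$, which proves the claim.

**Proof that $G$ satisfies Ψ.** Let $Q\subseteq Q'$ be a key of Ψ, and let $a=e_i(b)\in Q(G)$. With $f$ as above, monotonicity gives $f(a)\in Q(H^J)$. The power $H^J$ is a model, so $f(a)\in Q'(H^J)$. By (1) and Lemma 8, $b\in Q'(K)$. Since $e_i$ embeds $K$ into $G$, we conclude that $a\in Q'(G)$. ∎

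In particular, no finite set of monotone PG-Keys expresses $\varphi_0$.

### 3.2 From Closure to PG-Keys

Closure allows a witness to be assembled from pieces that each know about only one object of the match.

**Lemma 10.** *Let Σ be closed, and let $\sigma\in\Sigma$ have a source with objects $x_1,\dots,x_k$. Let $\mu$ be a match of $\sigma$ in a model $H$. For each $i$, let $\nu_i$ be a match of $\sigma$ in a model $K_i$, and let $g_i:K_i\to H$ satisfy $g_i\nu_i(x_i)=\mu(x_i)$. Then $\mu$ has a witness in $g_1(K_1)\cup\dots\cup g_k(K_k)$.*

*Proof.* Let $K=\prod_iK_i$, with the match $\nu=(\nu_1,\dots,\nu_k)$. For each $i$, the map $(u,v)\mapsto(u,g_i\pi_i(u))$ is a retraction of the model $K\times H$, and it fixes $(\nu(x_i),\mu(x_i))$. The union $F$ of these $k$ retracts is a model, and $(\nu,\mu)$ is a match in it. Take a witness in $F$ and project it to $H$. ∎

**Proposition 11.** *If Σ is closed, then it is equivalent to a finite set of monotone PG-Keys whose queries have data complexity in NP.*

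*Proof.* For $\sigma\in\Sigma$ and an object $x$ of its source, let $Q_{\sigma,x}(G)$ be the set of images of $x$ under matches in $G$. Let $Q'_{\sigma,x}(G)$ be the union of the sets $Q_{\sigma,x}(K)$ over all subgraphs $K$ of $G$ that are models.

Call a graph $B$ *bad* if some $\sigma\in\Sigma$ has a match $\mu$ in $B$ with no witness in $B$, although $\mu(x)\in Q'_{\sigma,x}(B)$ for every $x$. Let Ψ consist of the inclusions $Q_{\sigma,x}\subseteq Q'_{\sigma,x}$ and one key forbidding bad subgraphs. All these queries assert the existence of a subgraph with a property in NP, so they are monotone and in NP.

A model satisfies the inclusions, by taking $K=G$. It has no bad subgraph, by Lemma 10 applied to inclusion maps. Conversely, a graph that satisfies the inclusions but violates Σ is itself bad. ∎

### 3.3 Evidence and Hidden Properties

We draw two further consequences of closure. The first bounds how much data is needed to certify that part of a graph obeys Σ. The second replaces the queries of Proposition 11 by stored references.

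**Definition 12.** Let $G$ be a subgraph of a model $H$. *Evidence* for $G$ is a subgraph of $H$ that contains $G$ and a witness for every match in $G$ of every $\sigma\in\Sigma$. Let $\mathrm{ev}_\Sigma(N)$ be the least number such that, in every model, every subgraph with at most $N$ objects has evidence with at most $\mathrm{ev}_\Sigma(N)$ objects.

Σ is *enforceable with hidden properties* if there are a finite set $Z$ of property keys not used in Σ and a finite set Ψ of plain PG-Keys with the following property. A graph without $Z$-properties satisfies Σ if and only if adding suitable $Z$-properties makes it satisfy Ψ.

**Lemma 13.** *Let Σ be closed and $(S,T,t)\in\Sigma$. There is a map $\alpha$ from the objects of $T$ to those of $S$ with the following property. In every model, one can choose a witness $\omega_\mu$ for each match $\mu$ so that $\omega_\mu(z)$ depends only on $z$ and $\mu(\alpha(z))$.*

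*Proof.* First fix a model $H$ whose set $M$ of matches is nonempty. Let $x_1,\dots,x_k$ be the objects of $S$. Let $I$ be the set of tuples of matches $c=(\mu;\mu_1,\dots,\mu_k)$ with $\mu_i(x_i)=\mu(x_i)$ for all $i$. Define
$$\gamma:S\to H^M,\quad e_i:H^M\to H^I,\quad \Gamma:S\to H^I$$
by $\pi_\mu\gamma=\mu$, $\pi_ce_i=\pi_{\mu_i}$ and $\pi_c\Gamma=\mu$. Then $e_i\gamma(x_i)=\Gamma(x_i)$. By Lemma 10, $\Gamma$ has a witness $\Omega$ such that each object $\Omega(z)$ equals $e_i(b_z)$ for some $i$ and $b_z$. Put $\alpha(z)=x_i$.

For each $i$, group the matches by their image of $x_i$ and fix a representative of each group. Let $c(\mu)\in I$ consist of $\mu$ and its $k$ representatives, and put $\omega_\mu=\pi_{c(\mu)}\Omega$. This is a witness for $\mu$. If $\alpha(z)=x_i$, then $\omega_\mu(z)$ is the entry of $b_z$ at the $i$-th representative, which depends only on $\mu(x_i)$.

It remains to make $\alpha$ independent of $H$. Suppose that each of the finitely many candidates $\alpha$ fails in some model $H_\alpha$. Each $H_\alpha$ then has a match. Some candidate $\beta$ works in $\prod_\alpha H_\alpha$. Fixing a match in every other factor and projecting shows that $\beta$ works in $H_\beta$, a contradiction. ∎

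**Proposition 14.** *If Σ is closed, then it is enforceable with hidden properties. If Σ is enforceable with hidden properties, then $\mathrm{ev}_\Sigma(N)=O(N)$.*

*Proof.* Let Σ be closed. Keep the constraints $S\Rightarrow\bot$. For every other $\sigma=(S,T,t)$, take $\alpha$ from Lemma 13. Introduce a hidden key $\mathsf{id}$, and a hidden key $\mathsf{ref}_{\sigma,z}$ for each object $z$ of $T$. Impose the following on every match $\mu$ of $S$.

- For each $z$, some object of the same kind as $z$ has its $\mathsf{id}$ equal to $\mu(\alpha(z)).\mathsf{ref}_{\sigma,z}$. These requirements are 1GGDs.
- Any choice of such objects, one for each $z$, forms a witness for $\mu$. This is a GGD without new objects, so Lemma 4 applies.

These constraints imply $\sigma$. Conversely, in a model we give the objects distinct identifiers, and store the identifier of $\omega_\mu(z)$ in $\mu(\alpha(z)).\mathsf{ref}_{\sigma,z}$. Lemma 13 ensures that no two stored values conflict.

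For the second statement, note first that closed sets have linear evidence. Indeed, as $\mu$ ranges over the matches in a subgraph with $N$ objects, each $\omega_\mu(z)$ of Lemma 13 takes at most $N$ values.

Now let Ψ enforce Σ with hidden keys $Z$. Then $\Psi\cup\Sigma$ is equivalent to Ψ. It is closed by Proposition 9, so it has linear evidence. Every model of Σ satisfies $\Psi\cup\Sigma$ after a change of $Z$-properties, and this change affects no match or witness of Σ. ∎

Propositions 9, 11 and 14 give our first main theorem.

**Theorem 15.** *A finite set Σ of GGDs over CQ[=] is equivalent on finite graphs to a finite set of monotone PG-Keys if and only if it is closed under unions of retracts. In that case Σ is enforceable with hidden properties, and $\mathrm{ev}_\Sigma(N)=O(N)$.*

## 4 Weakly Acyclic Constraints

We now show that all these properties coincide for weakly acyclic sets, and that they can be decided. The results are collected in Theorem 21.

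We adapt weak acyclicity from Fagin, Kolaitis, Miller and Popa [10]. A *position* is one of the roles "$\ell$-vertex", "$\ell$-edge", "tail of an $\ell$-edge" and "head of an $\ell$-edge". Here $\ell$ is a label, or a wildcard matching every object.

**Definition 16.** Σ is *weakly acyclic* if positions can be given ranks in $\mathbb N$ so that the following holds whenever $(S,T,t)\in\Sigma$ and an object $z$ occupies a position $p$ in $T$.

- If $z$ is not new, some $x$ with $t(x)=z$ occupies in $S$ a position of rank at most that of $p$.
- If $z$ is new, every shared object occupies in $S$ a position of rank less than that of $p$.

For instance, any set of rules that share only vertices and have no new vertices is weakly acyclic: give rank 1 to the positions "$\ell$-edge" and rank 0 to the others. This includes $\varphi_0$ and recursive rules such as transitivity.

A graph is *consistent* if it has a homomorphism to a model. A *completion* of $G$, also called a universal model, is a homomorphism $\rho:G\to U$ to a model through which every homomorphism from $G$ to a model factors. The next lemma is the usual analysis of the chase by Skolem terms [10, 14], with one addition that we will need.

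**Lemma 17.** *Let Σ be weakly acyclic. In time $(\|G\|+2)^{2^{\mathrm{poly}(\|\Sigma\|)}}$, one can decide whether $G$ is consistent and, if so, compute a completion $\rho:G\to U$.*

*Moreover, each object $u$ of $U$ has a set $\mathrm{supp}(u)$ of at most $b$ objects of $G$, where $b\geq 1$ depends only on Σ, with the following property. For every retract $R$ of a model $H$ and every $h:G\to H$, there is $\hat h:U\to H$ with $\hat h\rho=h$ such that $\hat h(u)\in R$ whenever $h(\mathrm{supp}(u))\subseteq R$.*

*Proof.* A chase step takes a match $\mu$ of some $\sigma=(S,T,t)$ that has no witness, and glues a copy of $T$ to the current graph along the pairs $(\mu(x),t(x))$. It fails if the gluing fails or the target is $\bot$. A homomorphism to a model extends across a step by choosing a witness in that model. Thus failure means that $G$ is inconsistent, and termination gives a completion.

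We name objects by terms. Each object of $G$ is its own name, of depth 0. In a step, choose a name $\tau_x$ of least depth for $\mu(x)$, for each shared $x$. Give each new object $z$ the name $f_{\sigma,z}(\bar\tau)$, where terms without arguments have depth 0. Identified objects pool their names. A pair $(\sigma,\bar\tau)$ is never used twice, since the witness created the first time persists. In particular, each name denotes one object.

We claim that an object occupying a position $p$ has a name of depth at most the rank of $p$. After gluing, an object occupies $p$ only if one of the objects merged into it did. For an object of the previous graph, the claim holds by induction. For an object of $T$, it follows from Definition 16 and the induction hypothesis applied to the objects $\mu(x)$.

Only the relative order of the positions occurring in Σ matters, so we may assume that ranks are at most $d=O(\|\Sigma\|)$. All names then have depth at most $d$ and arity at most $\|\Sigma\|$. Counting the pairs $(\sigma,\bar\tau)$ bounds the number of steps, and exhaustive search for matches and witnesses gives the stated time.

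Let $\mathrm{supp}(u)$ be the set of objects of $G$ occurring in one name of $u$. It has at most $\|\Sigma\|^d$ members. Build $\hat h$ step by step. Whenever all shared objects of a step are mapped into $R$, choose the witness inside $R$, by applying the retraction to any witness. By induction, an object is mapped into $R$ as soon as all objects of $G$ occurring in one of its names are. ∎

### 4.1 Translation

**Proposition 18.** *For weakly acyclic Σ, closure is decidable in doubly exponential time. If Σ is closed, an equivalent finite set of plain PG-Keys can be computed within the same time.*

*Proof.* Consider $\sigma\in\Sigma$, with source $S$ and source objects $x_1,\dots,x_k$. If $S$ is inconsistent, replace $\sigma$ by $S\Rightarrow\bot$. Otherwise run the following test.

1. Compute a completion $\rho:S\to K$.
2. Glue $S$ and $k$ copies of $K$, identifying $x_i$ with $\rho(x_i)$ in the $i$-th copy. The result $A$ exists and is consistent, since all parts map compatibly to $K$.
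3. Compute a completion $\eta:A\to U$.
4. Check whether the match $S\to A\to U$ has a witness in the image $\eta(A)$.

By Lemma 17, this takes doubly exponential time. If Σ is closed, the test succeeds, by Lemma 10 applied in $U$ to the $k$ copies of $K$.

Conversely, suppose that the test succeeds. Consider the $k$ 1GGDs $(S,K,x_i\mapsto\rho(x_i))$, and the GGD $(A,\eta(A),\eta)$, which has no new objects. They hold in every model, because $\rho$ and $\eta$ are completions.

They also imply $\sigma$. In a graph satisfying them, a match of $S$ extends to $A$ by the 1GGDs. This extension factors through $\eta(A)$ by the last constraint, and $\eta(A)$ contains a witness.

So if all tests succeed, Lemma 4 turns these constraints into plain PG-Keys equivalent to Σ. Then Σ is closed by Proposition 9. ∎

### 4.2 The Evidence Gap

A rule that fails the test may itself need few witnesses, for instance because other rules allow them all to pass through one hub. We therefore argue about all consequences of Σ at once, and remove their new objects one at a time.

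**Proposition 19.** *Let Σ be weakly acyclic, and suppose that $\mathrm{ev}_\Sigma(N)=O(N^{1+\varepsilon})$ for every $\varepsilon>0$. Then Σ is equivalent to a finite set of plain PG-Keys.*

*Proof.* Call a constraint *valid* if it holds in every model. We show that every valid GGD $\varphi=(S,T,t)$ is implied by finitely many valid plain PG-Keys. Applying this to the members of Σ proves the proposition.

We use induction on the number of new objects. If $S$ is inconsistent, then $S\Rightarrow\bot$ is valid and implies $\varphi$. If there are no new objects, Lemma 4 applies. So let $z$ be a new object, let $\rho:S\to K$ be the completion computed by the chase, and let $x_1,\dots,x_k$ be the objects of $S$.

**The constraint $\varphi$ needs few witnesses.** Suppose that the chase of $S$ takes $\ell$ steps. Let $E_0$ be a subgraph of a model with at most $N$ objects, and let $E_{j+1}$ be smallest evidence for $E_j$. Every match of $S$ in $E_0$ extends, one chase step at a time, to a homomorphism $K\to E_\ell$. Since $\varphi$ is valid, $\rho$ has a witness in $K$. So every match in $E_0$ has a witness in $E_\ell$. Applying the hypothesis $\ell$ times, with $\varepsilon$ small enough, gives
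$$|E_\ell|=O(N^{1+1/k}).\tag{3}$$

**A graph with many matches.** Take a copy $S_\kappa$ of $S$ for each $\kappa\in[n]^k$. Whenever $\kappa$ and $\kappa'$ differ only in coordinate $i$, glue $S_\kappa$ and $S_{\kappa'}$ at $x_i$. The result $D$ has at most $kn^{k-1}$ objects. It maps to $S$, so it is consistent. Let $\eta:D\to U$ be its completion from Lemma 17.

Each $S_\kappa$ gives a match in $\eta(D)$. By (3), these $n^k$ matches have witnesses $\omega_\kappa$ in $U$ that together use $O(n^{k-1/k})$ objects.

For each object $o$ of $D$, fix an index $\kappa(o)$ of a copy containing it. For each object $u$ of $U$, define the box
$$B(u)=\prod_{i=1}^k\{\kappa(o)_i : o\in\mathrm{supp}(u)\}.$$
Each box has at most $b^k$ points, so the boxes of all witness objects cover $o(n^k)$ points. For large $n$, there is thus some $\lambda\in[n]^k$ outside $B(\omega_\lambda(z))$. This means that, for some $i$,
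$$\kappa(o)_i\ne\lambda_i\quad\text{for all }o\in\mathrm{supp}(\omega_\lambda(z)).\tag{4}$$

**Locating $z$ from $x_i$ alone.** Let $S'$ be obtained by gluing $S$ and $K$ along $(x_i,\rho(x_i))$, with canonical maps $j_S$ and $j_K$. The maps $\rho$ and $\mathrm{id}_K$ give a homomorphism $S'\to K$. So $S'$ has a completion $\rho':S'\to H$, and this homomorphism factors through it. Hence $\rho'j_K$ has a left inverse, and $R=\rho'j_K(K)$ is a retract of $H$.

Define $h:D\to H$ on the copy $S_\kappa$ by
$$h=\begin{cases}\rho'j_S&\text{if }\kappa_i=\lambda_i,\\ \rho'j_K\rho&\text{otherwise.}\end{cases}$$
This respects the gluing. Indeed, two glued copies fall into different cases only when they are glued at $x_i$, and there the two maps agree.

By (4), $h$ maps $\mathrm{supp}(\omega_\lambda(z))$ into $R$. Take $\hat h$ from Lemma 17. Then $\omega=\hat h\omega_\lambda$ is a witness for the match $\rho'j_S$, and $\omega(z)=\rho'j_K(v)$ for some object $v$ of $K$.

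**The induction step.** Glue $S'$ and $T$ along the pairs $(j_S(x),t(x))$ for shared $x$, and along the pair $(j_K(v),z)$. The maps $\rho'$ and $\omega$ agree on these pairs. So the result $T'$ exists, and $\rho'$ factors through the canonical map $t':S'\to T'$. As $\rho'$ is a completion, the GGD $\varphi'=(S',T',t')$, with all objects of $S'$ shared, is valid.

Every new object of $\varphi'$ comes from a new object of $\varphi$ other than $z$. So the induction hypothesis applies to $\varphi'$. Finally, the valid 1GGD $(S,K,x_i\mapsto\rho(x_i))$ extends every match of $S$ to a match of $S'$. Together with $\varphi'$, it implies $\varphi$. ∎

### 4.3 Hardness

The *finite entailment* problem takes a relational database $D$, a finite set $\Delta$ of tuple-generating dependencies (TGDs) and a Boolean conjunctive query $q$. It asks whether $q$ holds in every finite model of $\Delta$ containing $D$. It is undecidable, being a reformulation of finite implication for TGDs [4]. It is 2ExpTime-hard when $\Delta$ is weakly acyclic in the sense of [10], by [5] and termination of the chase.

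**Proposition 20.** *From $(D,\Delta,q)$ one can compute in polynomial time a set Σ with the following properties. If the entailment holds, Σ is equivalent to plain PG-Keys. Otherwise Σ is not closed. If $\Delta$ is weakly acyclic, so is Σ.*

*Proof.* We may assume that $D$ is nonempty and that $\Delta$ and $q$ have no constants. To remove a constant, mark it in $D$ with a fresh unary predicate, and test that predicate in $q$ and in rule bodies. Entailment then means that $q$ holds in every finite model of $\Delta$ to which $D$ maps homomorphically.

Encode an atom $R(v_1,\dots,v_m)$ by a fresh $R$-vertex with an edge labeled $R_j$ to each $v_j$. Conversely, every graph decodes to a database, whose facts are given by the patterns of this form. Let $\tilde D$ encode $D$. The set Σ consists of

- the encoded rules of $\Delta$, sharing the variables common to body and head;
- the encoding of $q\Rightarrow\bot$;
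- the rule $\varphi_0$, on labels not used otherwise.

A disjoint copy of $\tilde D$ is added to every source.

If the entailment holds, Σ is equivalent to $\tilde D\Rightarrow\bot$. Otherwise, let $J$ encode a finite counterexample. Adding a disjoint copy of $J$ to the model and the retracts of Example 7 shows that Σ is not closed.

Suppose that $\Delta$ is weakly acyclic. Rank "head of an $R_j$-edge" by the largest number of special edges on a path to the $j$-th argument of $R$ in the dependency graph of [10]. Give rank 0 to the tails and heads of the three labels of $\varphi_0$. Give all remaining positions one common larger rank. This satisfies Definition 16. ∎

We can now state our second main theorem.

**Theorem 21.** *For a weakly acyclic finite set Σ of GGDs over CQ[=], the following are equivalent on finite graphs.*

1. *Σ is equivalent to a finite set of plain PG-Keys.*
2. *Σ is equivalent to a finite set of monotone PG-Keys.*
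3. *Σ is closed under unions of retracts.*
4. *Σ is enforceable with hidden properties.*
5. *$\mathrm{ev}_\Sigma(N)=O(N)$.*
6. *$\mathrm{ev}_\Sigma(N)=O(N^{1+\varepsilon})$ for every $\varepsilon>0$.*

*Deciding whether they hold is 2ExpTime-complete. When they do, the plain PG-Keys can be computed in doubly exponential time.*

*Proof.* The implications 1 ⇒ 2 and 5 ⇒ 6 are immediate. Proposition 9 gives 2 ⇒ 3, Proposition 14 gives 3 ⇒ 4 ⇒ 5, and Proposition 19 gives 6 ⇒ 1. The algorithmic claims are Propositions 18 and 20. ∎

## 5 Beyond Weak Acyclicity

In general, the richer queries in Theorem 15 cannot be avoided. In a finite graph, plain PG-Keys can force two deterministic walks to meet without bounding the time at which they do.

**Proposition 22.** *There is a finite set Σ of GGDs over CQ[=], using no data values, that is equivalent to finitely many monotone PG-Keys but to no finite set of plain PG-Keys.*

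*Proof.* We use the edge labels $f$, $g$, `later`, `link` and `sync`. Let $\Sigma_0$ state the following.

1. Every vertex $x$ has exactly one $f$-successor $f(x)$ and exactly one $g$-successor $g(x)$.
2. For every $x$, there are edges $\texttt{later}(x,f(x))$ and $\texttt{link}(x,g(x))$.
3. $\texttt{later}(x,y)$ implies $\texttt{later}(x,f(y))$, and $\texttt{link}(x,y)$ implies $\texttt{link}(x,f(y))$.
4. $\texttt{link}(x,y)$ implies $\texttt{sync}(g(x),g(y))$, and $\texttt{sync}(x,y)$ implies $\texttt{sync}(f(x),f(y))$.
5. If $\texttt{sync}(x,y)$, $\texttt{later}(x,x)$ and $\texttt{later}(y,y)$, then $x=y$.

Each of these is expressed by GFDs or by rules sharing one vertex or one edge, so $\Sigma_0$ is a set of plain PG-Keys. Let $\Sigma=\Sigma_0\cup\{\sigma\}$, where $\sigma$ says that any two vertices have a common `link`-successor.

**Σ is expressible by monotone PG-Keys.** Let $\tau$ state that whenever $f^jg(x)$ and $f^jg(y)$ both lie on $f$-cycles, for the same $j\geq 0$, they are equal. A violation consists of two walks with the same label sequence, ending in distinct vertices on $f$-cycles. Violations are preserved under embeddings, so $\tau$ is a monotone PG-Key. We show that $\sigma$ and $\tau$ are equivalent given $\Sigma_0$.

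Assume $\tau$. For large $j$, both $f^jg(x)$ and $f^jg(y)$ lie on cycles, so they coincide. By items 2 and 3, this vertex is a common `link`-successor of $x$ and $y$.

Assume $\sigma$, and let $u$ be a common `link`-successor of $x$ and $y$. By item 4, both $f^ig(x)$ and $f^ig(y)$ have a `sync`-edge to $f^ig(u)$, for every $i$. For large $i$ all three vertices lie on cycles, so they have `later`-loops by items 2 and 3. Item 5 gives $f^ig(x)=f^ig(y)$. As $f$ is injective on the vertices lying on cycles, $\tau$ follows.

**Σ is not expressible by plain PG-Keys.** Suppose that Σ is equivalent to a finite set Θ of 1GGDs and GFDs. Let $n$ exceed the number of objects in each of their sources.

Let $H$ have vertices $0,\dots,n$, with $f(i)=\min(i+1,n)$ and $g(i)=0$. It has `link`-edges for all ordered pairs, a `sync`-loop on each vertex, edges $\texttt{later}(i,j)$ for $i<j$, and a `later`-loop on $n$. This is a model.

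Let $G$ consist of two disjoint copies of $H$, the second with vertices $0',\dots,n'$. It violates $\sigma$. It satisfies each 1GGD of Θ, because a match can be folded onto the copy containing the shared object.

For $0\le j<n$, we build a model $G_j$ from $G$ as follows.

- Add a vertex $\star$ with $f(\star)=\star$ and $g(\star)=0$.
- Replace the $f$-edges leaving $j$ and $j'$ by edges to $\star$.
- Add all missing `link`-edges, and a `later`-edge from every vertex, including $\star$, to $\star$.
- Add a `sync`-loop on $\star$, and `sync`-edges in both directions between $i$ and $i'$ for all $i\le j$.

Items 1–4 and $\sigma$ hold by construction. The only `later`-loops are on $n$, $n'$ and $\star$, and no `sync`-edge joins two of these. So item 5 holds as well.

A match in $G$ of a GFD of Θ uses fewer than $n$ edges. For some $j<n$ it avoids both replaced edges, and is then a match in the model $G_j$. It therefore satisfies the predicates of the GFD. Thus $G$ satisfies Θ, a contradiction. ∎

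Together with Propositions 9 and 20, this gives the following.

**Theorem 23.** *Among finite sets of GGDs over CQ[=], strictly more are expressible on finite graphs by finitely many monotone PG-Keys than by finitely many plain PG-Keys. Both expressibility problems are undecidable.*

## 6 Related Work

Our starting point is the work of Dumbrava, Francis, Marsault and Sailly [9]. We use their framework and their translations between PG-Keys, 1GGDs and GFDs. Their separations concern particular constraints and particular query languages, whereas Theorems 15 and 21 give criteria for whole classes. Ciszewski et al. [6] study validation for PG-Schema and leave keys aside, because keys depend on the host query language.

Characterizations of relational dependencies by closure properties include those of Makowsky and Vardi [13], ten Cate and Kolaitis [16], and Console, Kolaitis and Pieris [7]. Bárány, Benedikt and ten Cate [3] characterize the guarded negation sentences that are equivalent to TGDs.

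The closest result is due to Zhang, Zhang and Jiang [17]. They show that a finite set of TGDs is equivalent to frontier-guarded TGDs exactly when it is preserved under *isomorphic unions*, also over finite structures. That operation attaches fresh copies of a model to one another, and the graph $A$ in Proposition 18 follows the same idea. Fresh copies violate uniqueness constraints, however, so their criterion does not apply to PG-Keys. It also concerns one fixed rule syntax. Unions of retracts stay inside a model and so respect uniqueness, and Proposition 9 applies to all monotone languages at once.

Gottlob, Lee, Valiant and Valiant [12] determine when a single conjunctive query under functional dependencies can have an output larger than its input. The graph $D$ in Proposition 19 is a product construction of the Loomis–Whitney kind, as used for such bounds. The additional difficulty here is that witnesses are chosen rather than determined, and one witness object may serve many matches.

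## 7 Conclusion and Perspectives

For dependencies over CQ[=], the reach of monotone PG-Keys is described by one closure property. For weakly acyclic sets, this property is decidable and amounts to linear evidence. A designer who wants to express more of those sets gains nothing from further monotone query features, or from hidden properties in plain keys.

**Evidence without acyclicity.** Closure implies linear evidence for every Σ. We do not know whether the converse holds in general. Our proof uses the bounded supports of Lemma 17.

**Richer dependencies.** The proof of Proposition 9 uses only that the models are closed under powers and retracts. It therefore also applies to GGDs with regular path queries in their sources, equality predicates, and conjunctive targets. We leave open the converse for those GGDs, and the case of dependencies with inequalities.

**More shared variables.** It remains open whether sharing $n\ge2$ variables admits a similar characterization, and whether the least sufficient $n$ is computable for weakly acyclic sets.
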